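# Structure and Capacity of 0-1 Neural Networks That Prescribe Exactly One Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prescriptive neural network has one threshold output per treatment, and its training program requires exactly one output to fire. We ask which output layers meet this requirement on every activation pattern of the $K$ hidden units that feed them. Equivalently, we ask how the Boolean cube can be partitioned into $T$ halfspaces. We show that every such layer is a decision tree on the hidden units with at most $(K+1)^{T(T-2)}$ leaves, each of which decides between only two treatments. The tree depends only on the signs of the output weights and the order of their magnitudes. For three treatments, a decision list with $K$ leaves suffices, whereas a layer that selects the largest of three scores can need exponentially many leaves. The tree description is stable when the requirement fails on a small fraction of patterns. We also show that for fixed $T$ these layers compute $2^{\lfloor T/2\rfloor K^2+O(K\log K)}$ policies, compared with $2^{(T-1)K^2+O(K\log K)}$ for the largest-score rule.

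## 1 Introduction

Mixed-integer programming (MIP) has become a practical way to learn treatment policies from small observational datasets. It has been used to fit prescriptive trees [1, 2] and, more recently, neural networks with 0-1 activations. Patil, Hoppe and Mintz [3] call the latter prescriptive neural networks (PNNs). They propose them as models that remain interpretable while expressing richer policies than trees, and they apply them to problems with two, three, four and seven treatments.

A PNN chooses its treatment in an unusual way. Most multiclass networks compare their output scores and select the largest. A PNN compares each score with zero, and one further constraint forces exactly one comparison to succeed for each training patient. Since the outputs do not communicate, their weights must be coordinated so that no patient is claimed twice and none is left out. In this paper we determine what this coordination implies.

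### 1.1 Problem Description

Each output unit fires on a halfspace of the cube $\{0,1\}^K$ of hidden activation patterns. If all patterns occur in the population, the network defines a policy exactly when these $T$ halfspaces partition the cube. We want to know what such partitions look like and how many there are.

For $T=2$, the partitions are simply a halfspace and its complement. For larger $T$ the class is varied. It contains every partition into subcubes and every perfect binary code, since subcubes and Hamming balls are halfspaces. It also contains priority rules in which the first active unit selects the treatment. Another example comes from a hyperplane through exactly one vertex, which splits the cube into its two sides and that vertex.

### 1.2 Contributions

Our first contribution is a structure theorem for all such partitions (Theorem 1). An explicit decision tree, of size polynomial in $K$ for fixed $T$, narrows the choice to two treatments by inspecting individual hidden units. A weighted sum of the hidden units is needed only for the final two-way decision. For three treatments we obtain a decision list whose length is optimal up to a constant factor (Theorem 5).

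Our second contribution is stability. If a fraction $\delta$ of the patterns receive no treatment or several, the same tree is correct outside a fraction $O(T^2K^8\delta)$. This extends the result to networks that satisfy the constraint only on a sample (Proposition 6).

Our third contribution is the capacity of the layer, with its exact leading constant for every fixed $T$ (Theorem 7). The constraint roughly halves the capacity. To leading order, three treatments carry no more capacity than two.

## 2 Literature Review

Our work draws on three streams of literature.

The first concerns the expressive power of threshold networks and of multiclass reductions. Khalife, Cheng and Basu [4] and Kong et al. [5] study which functions threshold networks can represent or approximate. Daniely, Sabato and Shalev-Shwartz [6] compare one-versus-all classifiers with largest-score classifiers. Balcan, Dick and Mansour [7] are closest to us in spirit. They assume that exactly one linear separator fires on each example, and use the resulting geometry to save labels. Their data lie in disjoint caps of a Euclidean ball, and the caps need not cover the ball. Covering the domain is essential to our results.

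The second stream studies particular tilings of the cube. Hollmann, Körner and Litsyn [8] prove that a partition into $T$ Hamming balls has $T\le2$ or $T\ge K+2$. Halfspaces are weighted Hamming balls, and the examples of Section 1.1 show that this gap disappears once weights are allowed. Subcube partitions are studied by Filmus et al. [9], and Ehrenfeucht and Haussler [10] convert covers by subcubes into decision trees. We know of no earlier structure theorem for partitions into arbitrary halfspaces.

The third stream counts functions. Zuev [11] showed that there are $2^{(1+o(1))K^2}$ threshold functions of $K$ bits, and Kahn, Komlós and Szemerédi [12] refined the estimate; see [13] for recent work. Baldi and Vershynin [14] define the capacity of an architecture as the binary logarithm of the number of functions it computes. An unconstrained layer of $T$ threshold units has capacity $(T+o(1))K^2$. Since one part of a partition is determined by the others, these results give the upper bound $(T-1+o(1))K^2$ for our problem. We show that this bound is not tight for any $T\ge3$.

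Several of our tools are borrowed. Exchange arguments between weights are classical in threshold logic [15]. The parity argument in Proposition 4 is the random cone method for coboundary expansion [16, 17]. We also use the expansion of truncated cubes, due to Morris and Sinclair [18], and Pajor's lemma [19]. Our capacity lower bounds use a form of the multiplexing in [14].

## 3 Prescriptive Networks as Partitions of the Cube

In this section we fix notation and state our results, with a sketch of each argument. Full proofs are in Appendix A.

### 3.1 The Output Layer

Let $\mathcal T=\{1,\dots,T\}$, with $T\ge2$, be the set of treatments. A network with parameters $\theta$ maps covariates $X$ to a *pattern* $h_\theta(X)\in\{0,1\}^K$, the output of its last hidden layer. Treatment $t$ has score and firing set

$$f_t(h)=\sum_{k=1}^K\alpha_{k,t}h_k+\beta_t,\qquad H_t=\{h\in\{0,1\}^K:f_t(h)\ge0\}.$$

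Strict inequalities would give the same family of sets, because the cube is finite.

A pattern is *clean* if it lies in exactly one $H_t$, and we then write $\chi(h)=t$. Otherwise it is *defective*, and we write $\chi(h)=*$. Let $D$ be the set of defective patterns. The layer is *valid* if $D=\emptyset$. The constraint $\sum_t h_{i,t,L}=1$ of [3] says that every training patient has a clean pattern.

**Assumption 1.** Every $h\in\{0,1\}^K$ satisfies $\mathbb P(h_\theta(X)=h)>0$.

Under this assumption, a network prescribes exactly one treatment almost surely if and only if its output layer is valid. The assumption holds, for example, for one hidden layer with linearly independent weight vectors and nondegenerate Gaussian covariates. It can fail when the layer is wider than its input or the covariates are discrete. Our theorems are statements about the layer itself, and the assumption serves only to interpret validity.

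The *preferred pattern* $v_t$ of treatment $t$ has $v_t(k)=1$ if $\alpha_{k,t}\ge0$, and $v_t(k)=0$ otherwise. Put $w_t(k)=|\alpha_{k,t}|$. The *ranking* of $t$ lists the units by decreasing $w_t$, with ties broken by index. The units on which two treatments have the same preference form the set

$$G_{st}=\{k:v_s(k)=v_t(k)\}.$$

We write $h^I$ for $h$ with the coordinates in $I$ flipped, and use the abbreviations $h^i$ and $h^{ij}$. A *square* is a set $\{h,h^i,h^j,h^{ij}\}$ with $i\ne j$. Our decision trees query single hidden units, so their leaves are subcubes.

### 3.2 Tree Structure of Prescriptive Networks

We define the *screening tree* of a layer by its behavior on a pattern $h$. It runs one round for each $s=1,\dots,T$, as follows.

1. Set $N=\mathcal T\setminus\{s\}$.
2. End the round if $|N|\le1$, or if every unit of $\bigcup_{t\in N}G_{st}$ has been queried in this or an earlier round.
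3. Otherwise, query the unqueried unit $g$ of that union which $s$ ranks highest.
4. If $h_g\ne v_s(g)$, call the answer an *objection*, and delete from $N$ every $t$ with $g\in G_{st}$. In either case, return to step 2.

The tree uses only the preferred patterns and the rankings. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every output layer. The screening tree has at most $(K+1)^{T(T-2)}$ leaves. Each leaf can be labeled with a pair of treatments so that, with at most $CT^2K^8|D|$ exceptions, every pattern is clean and receives a treatment from the pair at its leaf.*

*In particular, if the layer is valid, then on a leaf labeled $\{s,t\}$ it prescribes $s$ when $f_s(h)\ge0$ and prescribes $t$ otherwise.*

The proof uses three intermediate results. The first says that a treatment cannot lose a patient through a light unit while a heavier unit could still be improved for both it and its rival.

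**Proposition 2.** *Let $h$ and $h^i$ be clean, with $\chi(h)=s\ne t=\chi(h^i)$. If $g\in G_{st}\setminus\{i\}$ satisfies $h_g\ne v_s(g)$ and $w_s(g)\ge w_s(i)$, then $h^{ig}$ is defective.*

Call a square *bad* if it has a defective vertex or carries at least three treatments. The screening tree is designed to cut bad squares.

**Proposition 3.** *Every bad square contained in a leaf of the screening tree has a vertex within Hamming distance one of $D$. Hence the leaves together contain at most $K^3|D|$ bad squares.*

To prove this, we show that a clean square with three or more treatments has a corner of a particular form. Its treatment $s$ changes to $t$ along a unit in $G_{su}$, and to $u$ along a unit in $G_{st}$. Round $s$ must then either query one of these two units or find an objection that outranks them in the sense required by Proposition 2. The last step passes from squares to whole leaves.

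**Proposition 4.** *Let a subcube $F$ contain $d$ defective patterns and $b$ bad squares. Then there are treatments $s,t$ such that $\chi(h)\in\{s,t\}$ for all but $C'T^2(K^5b+Kd)$ patterns $h\in F$, where $C'$ is an absolute constant.*

The idea is easiest to see when $b=d=0$. The edges joining treatment $s$ to treatment $t$ then meet every square an even number of times, so they form a cut of $F$. The complements of $H_s$ and $H_t$ are connected, and neither contains an edge of this cut. If a third treatment is present, the two complements overlap, so the cut is empty. This cannot happen for all pairs at once.

With three treatments, as in the warfarin study of [3], the tree can be replaced by a list.

**Theorem 5.** *For every valid layer with $T=3$, there are a unit $k$ and a value $a$ such that at most two treatments occur on $\{h:h_k=a\}$. Consequently, the layer is computed by a decision list with at most $K$ leaves, each carrying at most two treatments.*

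Here a decision list is a tree in which every internal node has a leaf as a child.

### 3.3 Networks Trained on a Sample

The training program imposes its constraint on only $n$ patients. If all $2^K$ patterns occur among them, the layer is valid. Otherwise we can use the error term in Theorem 1. Call $\theta$ *$\kappa$-balanced* if

$$\kappa^{-1}\le 2^K\,\mathbb P(h_\theta(X)=h)\le\kappa\quad\text{for all }h.$$

**Proposition 6.** *Fix a 0-1 architecture with $W$ weights and biases. Let $X_1,\dots,X_n$ be independent copies of $X$, and let $0<\eta<1$. With probability at least $1-\eta$, the following holds for every $\kappa$ and every $\kappa$-balanced $\theta$ that fires exactly one output on each $X_i$. A new patient fails to receive a unique treatment from the pair at their leaf with probability at most*

$$2C\kappa^2T^2K^8\cdot\frac{W\log_2(2n+1)+\log_2(2/\eta)}{n}.$$

For balanced networks, a polynomial number of patients therefore forces the approximate tree structure. The statement covers all feasible parameters, so it depends neither on the objective nor on the solver's optimality gap.

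### 3.4 Capacity of Prescriptive Networks

Let $\mathcal V(K,T)$ be the set of maps $\{0,1\}^K\to\mathcal T$ computed by valid layers. Let $\mathcal A(K,T)$ be the set of maps $h\mapsto\arg\max_tf_t(h)$ for which the maximizer is always unique. In both cases some treatments may be unused. Since the firing output has the largest score, $\mathcal V\subseteq\mathcal A$.

**Theorem 7.** *For $2\le T\le K$, with absolute implied constants,*

$$\log_2|\mathcal V(K,T)|=\lfloor T/2\rfloor K^2+O(T^3K\log K),$$

$$\log_2|\mathcal A(K,T)|=(T-1)K^2+O(TK\log K).$$

The second formula and the lower bound in the first follow from standard arguments. The new part is the upper bound on $|\mathcal V|$.

For fixed $T$, the screening tree and its labels can be described in $O(K\log K)$ bits. What remains is a collection of two-way decisions. Each independent decision uses one of the $K+1$ degrees of freedom of *both* treatments involved, which produces the factor $1/2$. The rounding down for odd $T$ arises because a unit can affect only a pair of treatments with opposite preferences on it. These pairs form a bipartite graph.

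## 4 Examples and Limits

The next result shows that the list in Theorem 5 has optimal order of length. It also shows that neither separate thresholding nor Assumption 1 can be dropped. Call a tree *two-way* for a policy if at most two treatments occur at each leaf.

**Proposition 8.**

*(a) There is a valid layer with $T=3$ for which every two-way tree has more than $K/3$ leaves.*

*(b) There is a policy in $\mathcal A(K,3)$ for which every two-way tree has at least $2^K/(K+1)$ leaves.*

*(c) For even $K$, there is a PNN with one hidden layer and $T=3$ that violates Assumption 1 and fires exactly one output for every covariate vector. Every tree that is two-way on the patterns that occur has at least $2^{\lfloor K/6\rfloor}$ leaves.*

The policy in (b) is an ordinary dose ladder. It prescribes a low, medium or high dose according to the number of active units.

## 5 Managerial Implications

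1. **A valid PNN can be audited as a tree followed by one comparison.** The hidden units act as screening questions that leave two candidate treatments. The questions to ask can be read from the signs and rankings of the output weights.

2. **The single-treatment constraint is a modeling decision.** With three treatments, it forces some single hidden unit to be able to rule out a treatment, whatever the other units report. This may suit a contraindication. It is less suitable when many weak signals should jointly determine a dose.

3. **The restriction can be removed without new binary variables.** Write $f_{i,t}$ for the score of treatment $t$ on patient $i$. The output thresholds in the program of [3] can be replaced by
$$f_{i,t}\ge f_{i,s}+\epsilon-M(1-h_{i,t,L})\qquad\text{for all }s\ne t.$$
With a fixed rule for ties, every future patient then receives exactly one treatment. Theorem 7 measures how much larger the policy class becomes.

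## 6 Conclusions

Requiring exactly one threshold output to fire turns the output layer into a decision tree with two-way leaves, and reduces its capacity to $\lfloor T/2\rfloor K^2$ bits to leading order. The capacity constant is sharp for every $T$, and the order of the tree size is sharp for $T=3$.

For $T\ge4$ we do not know the optimal tree size, and we have no example that needs more than $c(T)K$ leaves. The general bound on the number of leaves, and the factor $K^8$ in the stability estimate, are too large to be numerically useful at the widths and sample sizes of [3]. Improving them remains open.

## Appendix A: Proofs

### A.1 Results Used from the Literature

**(R1)** There is $\gamma=O(K^4)$, with $\gamma\ge1$, such that for every halfspace $\Omega$ of a cube of dimension at most $K$ and every $S\subseteq\Omega$,

$$\min(|S|,|\Omega\setminus S|)\le\gamma\cdot e(S,\Omega\setminus S),$$

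where $e$ counts cube edges between the two sets.

To see this, complement coordinates so that $\Omega$ is the solution set of a knapsack constraint in $r\le K$ variables. By [18], the lazy single-flip walk on $\Omega$ has mixing time $O(r^{9/2+\varepsilon})$ for every $\varepsilon>0$, and hence $O(r^5)$. For $0<|S|\le|\Omega|/2$, the bottleneck inequality [20, Ch. 7] bounds the mixing time below by $r|S|/(2e(S,\Omega\setminus S))$.

For valid layers we need only that $\gamma$ is finite. This is elementary, since each point of a halfspace is joined to its preferred pattern by flips that do not lower the score.

**(R2)** A set containing at most half the vertices of a cube has at least as many boundary edges as elements. This follows from the edge-isoperimetric inequality.

**(R3)** Affine halfspaces of $\mathbb R^K$ shatter at most $K+1$ points. Any $m$ linear forms on $\mathbb R^p$ produce at most $(m+1)^p$ vectors of indicators $\mathbb 1[\text{form}\ge0]$ [21, Ch. 3].

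**(R4)** A family of binary functions on a finite set shatters at least as many subsets as it has members [19].

**(R5)** Suppose a suitably measurable class of events has at most $\Pi(m)$ traces on any $m$ points, and let $n\varepsilon\ge8$. The probability that $n$ i.i.d. points all miss some event of the class with probability at least $\varepsilon$ is at most $2\Pi(2n)2^{-n\varepsilon/2}$ [21, Ch. 4].

**(R6)** There are $2^{r^2-r\log_2r+O(r)}$ threshold functions of $r$ bits [12].

We also use the following observation throughout. A score can fall only when a unit leaves its preferred value, so

$$h\in H_t\ \text{ and }\ h^i\notin H_t\quad\Longrightarrow\quad h_i=v_t(i).\tag{1}$$

### A.2 Proof of Proposition 2

By (1), flipping $i$ in $h$ lowers $f_s$ by $w_s(i)$. Flipping $g$ moves that unit to the value preferred by both $s$ and $t$. Hence

$$f_s(h^{ig})=f_s(h)-w_s(i)+w_s(g)\ge0,\qquad f_t(h^{ig})=f_t(h^i)+w_t(g)\ge0 .$$

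Thus $h^{ig}\in H_s\cap H_t$. ∎

### A.3 Proof of Proposition 3

A square with a defective vertex satisfies the claim. So consider a square in a leaf with four clean vertices and at least three treatments.

*Step 1: choosing a corner.* We claim that the square has a vertex $h$ and directions $i,j$ such that

$$\chi(h)=s,\quad\chi(h^i)=t,\quad\chi(h^j)=u,\qquad i\in G_{su},\quad j\in G_{st},\tag{2}$$

with $s,t,u$ distinct.

Every affine function satisfies $f(h)+f(h^{ij})=f(h^i)+f(h^j)$. A treatment on two opposite vertices would therefore occupy a third vertex, leaving at most two treatments in all. So opposite vertices have different treatments, and two cases remain.

Suppose there are four treatments, and take any vertex $h$. By (1), each treatment prefers the values of its own vertex in both directions. Thus $v_s(i)=h_i=v_u(i)$ and $v_s(j)=h_j=v_t(j)$, which is (2).

Suppose there are three treatments. Then one of them, $t$, occupies an edge $\{h^i,h^{ij}\}$. Write $\chi(h)=s$ and $\chi(h^j)=u$. By (1), $v_s(i)=h_i=v_u(i)$ and $v_s(j)\ne v_u(j)$. So $v_t(j)$ equals one of $v_s(j)$ and $v_u(j)$. Exchanging $(h,s)$ with $(h^j,u)$ if necessary gives (2).

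*Step 2: following round $s$.* The square lies in a leaf, so neither $i$ nor $j$ is queried on input $h$. As long as both $t$ and $u$ belong to $N$, we have $|N|\ge2$, and both $i$ and $j$ are eligible to be queried. Round $s$ cannot end in this state. Hence some objection deletes $t$ or $u$. Let $g$ be the unit queried at the first such objection.

Since $i$ and $j$ were eligible when $g$ was chosen, $w_s(g)\ge\max(w_s(i),w_s(j))$. Moreover $g\notin\{i,j\}$, $h_g\ne v_s(g)$, and $g\in G_{st}\cup G_{su}$. By Proposition 2, $h^{ig}$ is defective if $g\in G_{st}$, and $h^{jg}$ is defective if $g\in G_{su}$. In both cases a vertex of the square is adjacent to $D$.

*Step 3: counting.* At most $(K+1)|D|$ patterns are within distance one of $D$, and each lies in $\binom K2$ squares. The product is at most $K^3|D|$. ∎

### A.4 Proof of Proposition 4

*Step 1: an edge set with few odd squares is close to a cut.* Let $E$ be a set of edges of $F$. Call a square *odd* if it contains an odd number of edges of $E$, and suppose that at most $b$ squares are odd. We show that there is $\phi:F\to\{0,1\}$ whose set of cut edges differs from $E$ in at most $b$ edges.

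Identify $F$ with $\{0,1\}^r$. For a base point $o$, let $\phi_o(h)$ be the parity of the number of $E$-edges on the path from $o$ to $h$ that corrects coordinates in increasing order. This path passes through the points

$$p_j=(h_1,\dots,h_j,o_{j+1},\dots,o_r),\qquad 0\le j\le r.$$

Consider an edge $\{h,h^i\}$. Together with the paths to its endpoints, it forms a closed walk. Modulo 2, this walk is the sum of the boundaries of the squares

$$\{p_{j-1},\,p_j,\,p_{j-1}^i,\,p_j^i\},\qquad j>i,\quad h_j\ne o_j.$$

So if $E$ and the cut of $\phi_o$ disagree on this edge, one of these squares is odd.

A given square with directions $i<j$ arises from exactly $2^r$ pairs consisting of a base point and an edge. Indeed, the edge must have direction $i$. The square fixes $o_k$ for $k>j$, and it fixes $h_k$ for $k<j$ with $k\ne i$. We must have $h_j=1-o_j$. The remaining $r$ bits $o_1,\dots,o_j,h_{j+1},\dots,h_r$ are free.

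The average number of disagreements over the $2^r$ base points is therefore at most $b$, and some $\phi_o$ has the required property.

*Step 2: one pair of treatments.* Fix $s\ne t$. Let $E_{st}$ be the set of edges of $F$ whose endpoints have $\chi$-values $s$ and $t$. A square that is not bad contains an even number of these edges. Let $\phi$ be given by Step 1 for $E=E_{st}$.

No edge of $E_{st}$ lies inside $F\setminus H_s$, which is a halfspace of $F$. So $\phi$ cuts at most $b$ edges inside this halfspace. By (R1), $\phi$ equals a constant $c_s$ on $F\setminus H_s$, with at most $\gamma b$ exceptions. Likewise it equals a constant $c_t$ on $F\setminus H_t$, with at most $\gamma b$ exceptions.

If $|F\setminus(H_s\cup H_t)|\le2\gamma b$, then $\chi\in\{s,t\}$ outside at most $2\gamma b+d$ patterns, and the proposition holds.

Otherwise, some point of $F\setminus(H_s\cup H_t)$ is exceptional for neither constant, so $c_s=c_t$. All points of $H_s\cap H_t$ are defective. Hence $\phi$ is constant on $F$ outside at most $2\gamma b+d$ points, and

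$$|E_{st}|\le K(2\gamma b+d)+b.\tag{3}$$

*Step 3: all pairs.* It remains to treat the case in which (3) holds for every pair. The number of edges of $F$ along which $\chi$ changes is then at most

$$e_0=\binom T2\big(K(2\gamma b+d)+b\big)+Kd.$$

Every treatment other than a most frequent one occupies at most half of $F$. By (R2), these treatments together occupy at most $2e_0$ patterns. So one treatment covers all but $2e_0+d=O(T^2(K^5b+Kd))$ patterns of $F$. ∎

### A.5 Proof of Theorem 1

Each round starts with $|N|=T-1$. An objection can occur only when $|N|\ge2$, and it deletes at least one element. So every path of the tree has at most $R=T(T-2)$ objections. A path has length at most $K$, and its leaf is determined by the depths at which the objections occur. The number of leaves is therefore at most

$$\sum_{j\le R}\binom Kj\le(K+1)^R.$$

Now apply Proposition 4 to each leaf and add the bounds. The values of $d$ sum to $|D|$. By Proposition 3, the values of $b$ sum to at most $K^3|D|$. This gives the theorem with $C=2C'$. ∎

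### A.6 Proof of Theorem 5

Suppose that all three treatments occur on every half-cube. The pattern $v_t$ maximizes $f_t$ on the cube, and $v_t^k$ maximizes it on $\{h:h_k\ne v_t(k)\}$. Therefore

$$v_t\in H_t\quad\text{and}\quad v_t^k\in H_t\qquad\text{for all }t,k.\tag{4}$$

Let $m$ be the coordinatewise majority of $v_1,v_2,v_3$, and put $I_t=\{k:v_t(k)\ne m_k\}$. The sets $I_t$ are disjoint, and $v_t=m^{I_t}$. Rename the treatments so that $m\in H_1$. Then $I_2$ and $I_3$ are nonempty, by (4) and validity. Let $z$ maximize $w_1$ on $I_2\cup I_3$. After exchanging treatments 2 and 3 if necessary, we have $z\in I_3$, and so $z\in G_{12}$.

We claim that for every $J\subseteq I_1$,

$$m^{J\cup\{z\}}\in H_1\quad\Longrightarrow\quad m^{J\cup\{z\}\cup I_2}\in H_1.\tag{5}$$

Flip the units of $I_2$ one at a time, and suppose that some step leads from $h\in H_1$ to $h^y\in H_t$ with $t\ne1$. By (1), $v_t(y)\ne m_y$, so $t=2$. We also have $h_z\ne v_1(z)$ and $w_1(z)\ge w_1(y)$. Proposition 2 then gives a defective pattern, which is impossible. This proves (5).

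By (4), the pattern $m^{\{z\}\cup I_2}=v_2^z$ lies in $H_2$. So (5) with $J=\emptyset$ shows that $m^z\notin H_1$. On the other hand, $m^{I_1\cup\{z\}}=v_1^z\in H_1$. Hence there are $J\subset I_1$ and $i\in I_1\setminus J$ with

$$m^{J\cup\{z\}}\notin H_1\qquad\text{and}\qquad m^{J\cup\{i,z\}}\in H_1.$$

By (5), $m^{J\cup\{i,z\}\cup I_2}\in H_1$. Comparing its score with that of $m^{J\cup\{z\}}$ gives $w_1(i)>\sum_{y\in I_2}w_1(y)$. It follows that

$$f_1(v_2^i)=f_1(m)+w_1(i)-\sum_{y\in I_2}w_1(y)>0.$$

Together with (4), this puts $v_2^i$ in $H_1\cap H_2$, a contradiction.

So some half-cube carries at most two treatments. Make it a leaf, and repeat on the other half, where the layer is again valid. A one-dimensional cube has only two patterns, so the process stops after at most $K-1$ queries. ∎

### A.7 Proof of Proposition 6

Fix $m$ covariate vectors and process the units layer by layer. Once the outputs of the earlier layers are fixed, a unit with $p$ parameters has at most $(m+1)^p$ possible output vectors, by (R3). The events $\{x:h_\theta(x)\text{ is defective for }\theta\}$ therefore have at most $(m+1)^W$ traces.

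Apply (R5) with

$$\varepsilon=\frac2n\big(W\log_2(2n+1)+\log_2(2/\eta)\big).$$

Since $W\ge2$, we have $n\varepsilon\ge8$. With probability at least $1-\eta$, every $\theta$ whose training patterns are all clean satisfies $\mathbb P(h_\theta(X)\in D)\le\varepsilon$.

If such a $\theta$ is $\kappa$-balanced, then $|D|\le\kappa\varepsilon2^K$. Each exceptional pattern in Theorem 1 has probability at most $\kappa2^{-K}$. Their total probability is thus at most $C\kappa^2T^2K^8\varepsilon$. ∎

### A.8 Proof of Theorem 7

*Upper bound for $\mathcal V$.* Choose one valid layer for each policy in $\mathcal V$, and put $\Lambda=(K+1)^{T(T-2)}$. The *record* of the policy consists of

- the preferred patterns and the rankings, which determine the screening tree, and
- the set of treatments occurring at each leaf.

There are at most $(2^KK!)^T$ choices for the first item. Given that item, $H_t$ meets a leaf if and only if it contains the point of the leaf whose free coordinates agree with $v_t$. The second item is thus determined by the traces of $T$ halfspaces, each on at most $\Lambda$ known points. By (R3), it has at most $(\Lambda+1)^{T(K+1)}$ values. So there are $2^{O(T^3K\log K)}$ records.

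Fix a record, and let $\mathcal C$ be the set of policies that have it. By Theorem 1, each leaf carries one or two treatments. On leaves with one treatment, all members of $\mathcal C$ agree.

Consider a leaf with two treatments $s,t$. By (1), an edge between them has its direction outside $G_{st}$. So on this leaf the policy does not depend on the free units in $G_{st}$. Keep only those points of the leaf at which all these units equal 0.

Let $\Omega_{st}$ be the set of points kept from all leaves with the pair $\{s,t\}$, and let $d_{st}=K-|G_{st}|$. Then

$$|\Omega_{st}|\le\Lambda\,2^{d_{st}}.$$

The sets $\Omega_{st}$ are disjoint. A member of $\mathcal C$ is determined by one bit at each point of their union, which says whether the point receives the smaller or the larger treatment of its pair. By (R4), $|\mathcal C|$ is at most the number of sets shattered by these binary functions.

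Let $S$ be a shattered set, and put $n_{st}=|S\cap\Omega_{st}|$. Fix $t$. At a point of $\bigcup_{s\ne t}\Omega_{st}$, the bit specifies whether the point belongs to $H_t$. So halfspaces shatter the part of $S$ in this union, and (R3) gives

$$\sum_{s\ne t}n_{st}\le K+1\qquad\text{for every }t.\tag{6}$$

In particular, $|S|\le T(K+1)/2$.

Each unit $k$ splits the treatments into two groups according to $v_t(k)$. Let $B_k$ be a smaller group, so that $|B_k|\le\lfloor T/2\rfloor$. Every pair with $k\notin G_{st}$ has a member in $B_k$. By (6),

$$\sum_{s<t}n_{st}d_{st}=\sum_{k=1}^K\ \sum_{\substack{s<t\\ k\notin G_{st}}}n_{st}\ \le\ \sum_{k=1}^K\sum_{t\in B_k}\sum_{s\ne t}n_{st}\ \le\ \lfloor T/2\rfloor K(K+1).$$

There are at most $(K+2)^{T^2}$ arrays $(n_{st})$, and each corresponds to at most $\prod_{s<t}(\Lambda2^{d_{st}})^{n_{st}}$ sets $S$. Hence

$$|\mathcal C|\le(K+2)^{T^2}\,\Lambda^{T(K+1)/2}\,2^{\lfloor T/2\rfloor K(K+1)}.$$

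Multiplying by the number of records proves the upper bound.

*Upper bound for $\mathcal A$.* Subtracting $f_T$ from every score leaves $(T-1)(K+1)$ parameters. The policy is determined by the signs of the $\binom T22^K$ linear forms $f_s(h)-f_t(h)$ in these parameters. By (R3),

$$\log_2|\mathcal A|\le(T-1)(K+1)(K+2\log_2T).$$

*Lower bounds.* Let $1\le p<T$ and $q=\lceil\log_2p\rceil$. Partition the cube of the first $q$ units into $p$ subcubes $S_1,\dots,S_p$. Let $\pi_a(h)$ count the defining literals of $S_a$ that $h$ violates. This is an affine function of $h$.

Choose any $p$ threshold functions of the other $K-q$ units, and represent them by affine functions $g_1,\dots,g_p$ that vanish at no vertex. Take $B>\max_{a,h}|g_a(h)|$.

For $\mathcal V$, take $p=\lfloor T/2\rfloor$ and set

$$f_{2a-1}=g_a-B\pi_a,\qquad f_{2a}=-g_a-B\pi_a,$$

with $f_T=-1$ if $T$ is odd. This layer is valid.

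For $\mathcal A$, take $p=T-1$, and set $f_a=g_a-B\pi_a$ for $a<T$ and $f_T=0$. The maximizer is always unique.

In both cases, the policy restricted to $S_a\times\{0,1\}^{K-q}$ determines the $a$th threshold function. By (R6), the binary logarithm of the number of policies obtained is

$$p\big((K-q)^2-O(K\log K)\big)=pK^2-O(TK\log K).\qquad∎$$

### A.9 Proof of Proposition 8

(a) Put $h_{K+1}=1$. Let $\sigma_{k,t}=1$ if $k\equiv t\pmod3$, and $\sigma_{k,t}=-1$ otherwise. Define

$$f_t(h)=\sum_{k=1}^{K+1}\sigma_{k,t}\,2^{-k}h_k.$$

The first nonzero term determines the sign. So the layer is valid, and it prescribes the index of the first active unit modulo 3.

The leaf containing the zero pattern also contains the $k$th unit vector for every unqueried $k$. In a two-way tree, the path to this leaf must therefore query all units in some residue class. Its length is at least $\lfloor K/3\rfloor$, so the tree has more than $K/3$ leaves.

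(b) Let $\rho(h)=\sum_kh_k-\lfloor K/2\rfloor$, and use the scores $-\rho$, $1/2$ and $\rho$. The three treatments correspond to $\rho<0$, $\rho=0$ and $\rho>0$.

Suppose that a leaf contains two distinct patterns $h,h'$ with $\rho=0$. Then it has a free unit at which $h$ equals 0, and another at which $h$ equals 1. Flipping each in turn shows that all three treatments occur in the leaf. A two-way tree therefore has at least $\binom K{\lfloor K/2\rfloor}\ge2^K/(K+1)$ leaves.

(c) Let $K=2r$, and let $X$ be standard Gaussian in $\mathbb R^r$. Use the hidden units

$$h_{2k-1}=\mathbb 1[X_k\ge-1],\qquad h_{2k}=\mathbb 1[X_k\ge1].$$

Then $a_k=h_{2k-1}-h_{2k}\in\{0,1\}$. Apply the layer from (a) to $(a_1,\dots,a_r)$. The scores are affine in $h$, and exactly one output fires for every value of $X$.

There are $2^r$ occurring patterns with $a=0$, since each pair of units can be $00$ or $11$. As in (a), a two-way leaf containing one of them must query a unit of pair $k$ for every $k$ in some residue class. It then contains at most $2^{r-\lfloor r/3\rfloor}$ of these patterns. Hence there are at least $2^{\lfloor r/3\rfloor}=2^{\lfloor K/6\rfloor}$ leaves. ∎
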